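\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{lemma*}{Lemma}

\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Removing the infimum from Cerf's inequality\\
for densities bounded above, and below on diagonal blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cerf's exponential inequality bounds the probability that the empirical
measure of the first $n$ visits of a Markov chain to a set $Y$ falls in a
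closed convex set, but only for the most favourable starting point. We work
on a separable metric space, and we suppose that the return kernel to $Y$ has
a bounded density, which is bounded below on the diagonal blocks of a finite
partition. With time $0$ left out of the empirical measure, we replace the
infimum over the starting point by a supremum. Nothing is lost in the
exponent, and the prefactor is at most polynomial and independent of the
convex set. When the reference measure has no atoms, we find the best
prefactor for every $n$, up to constants. It is then bounded if and only if
the density is comparable to its transpose, and it need not behave like a
power of $n$.
\end{abstract}

For independent variables, Csisz\'ar \cite{CS} showed that the upper bound in
Sanov's theorem holds for every sample size when the set of measures is
closed and convex. For Markov chains, the correct exponent was found by
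Donsker and Varadhan \cite{DV}, whose bound is asymptotic. Cerf \cite{CE}
proved an inequality with this exponent for every $n$, and extended it to the
visits to a compact subset of the state space. He points out its main
drawback: it controls only the infimum of the probability over the starting
point. Several works give bounds with the exact exponent for a prescribed
starting point. On a finite space, the counting method of Davisson, Longo and
Sgarro \cite{DLS} yields a polynomial prefactor. For the sums of a given
function, Watanabe and Hayashi \cite{WH} have a constant prefactor which
depends on the threshold, and Moulos and Anantharam \cite{MA} remove this
dependence under conditions linking the function to the zeros of the
transition matrix. On general spaces, Iscoe, Ney and Nummelin \cite{INN}
treat uniformly recurrent chains, and Kontoyiannis and Meyn \cite{KM} obtain
exact asymptotics for a fixed function. In continuous time, Wu's inequality
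\cite{WU} has a prefactor independent of the function, but its exponent is
that of the symmetrised process.

Our aim is to compute what it costs to turn Cerf's infimum into a supremum,
for all the closed convex sets at once, on a general state space. We do so
under a hypothesis on the density of the kernel, without compactness,
continuity, irreducibility or reversibility. The answer depends only on
configurations of a bounded number of points. Two steps lead to this
reduction. We show that all the exponential tilts of the chain regenerate in
a uniformly bounded time. We then sample a few weighted points which retain
the relevant transition weights between regenerations. The tools are
classical: Csisz\'ar's conditional barycentre \cite{CS}, the splitting of
Athreya--Ney and Nummelin \cite{AN,NU} (used for large deviations in
\cite{NN}), loop erasure and spanning forests \cite{FW,LL,WI}, and the
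weights of sequential importance sampling \cite{RR}.

\head{The model.}
Let $(X_t)_{t\geq0}$ be a Markov chain with kernel $\pi$ on a separable
metric space $X$, and let $P_x,E_x$ refer to the starting point $x$. Let $Y$
be a Borel subset of $X$, and let $\cM(Y)$ be the set of the probability
measures on $Y$, with the weak topology. We call $\xi_1,\xi_2,\dots$ the
positions of the chain at the successive times $t\geq1$ at which it is in
$Y$, and we set
$$\Lambda_n=\frac1n\sum_{k=1}^n\delta_{\xi_k}\,,\qquad
\Pi(x,dy)=P_x(\xi_1\in dy)\,.$$
Probabilities and expectations involving $\xi_n$ are restricted to the event
that $\xi_n$ exists. Thus $\Lambda_n$ is the measure $L_n^Y$ of \cite{CE},
computed for the shifted chain $(X_{t+1})_{t\geq0}$. Let $\cU$ be the set of
the positive Borel functions on $Y$ bounded away from $0$ and $\infty$, and
let
$$J(\mu)=\sup_{u\in\cU}\int_Y\ln\frac{u}{\Pi u}\,d\mu\,,\qquad
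\mu\in\cM(Y)\,.$$
This is the Donsker--Varadhan functional of $\Pi$. We denote by $K_n$ the
smallest constant such that, for all the closed convex subsets $C$ of
$\cM(Y)$,
$$\sup_{x\in X}P_x(\Lambda_n\in C)\leq
K_n\exp\Big(-n\inf_{\mu\in C}J(\mu)\Big)\,,$$
with $K_n=\infty$ if there is no such constant. Our hypothesis is the
following.
\begin{itemize}
\item[(H)] We have $\Pi(x,dy)=p(x,y)\,m(dy)$, where $m$ is a finite measure
on $Y$ and $p:X\times Y\to[0,b]$ is Borel. There is a partition of $Y$ into
Borel sets $Y_1,\dots,Y_d$ of positive measure, called blocks, such that
$p\geq1$ on each $Y_i\times Y_i$.
\end{itemize}
Any positive lower bound can be brought to $1$ by rescaling $m$. Off the
diagonal blocks, $p$ may vanish in an arbitrary way.

For $x=(x_1,\dots,x_k)\in Y^k$ and $\eta\in(0,\infty)^k$, we set
$$p[x]=\prod_{l=1}^{k-1}p(x_l,x_{l+1})\,,\qquad
\Delta_n(x,\eta)=\sum_s n^{1-\cyc(s)}\prod_{l=1}^k
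p(x_l,x_{s(l)})\,\frac{\eta_{s(l)}}{\eta_l}\,.$$
The sum runs over all the maps $s$ from $\{1,\dots,k\}$ to itself, and
$\cyc(s)$ is the number of cycles of $s$, fixed points included. With
$N=2d^2$, we define
$$\theta_n(x)=\sup_\eta\frac{p[x]}{\Delta_n(x,\eta)}\,,\qquad
\Theta_n=\max_{1\leq k\leq N}\ \esssup_{x\in Y^k}\ \theta_n(x)\,,$$
the essential supremum being taken for $m^{\otimes k}$.

\begin{theorem*}
Suppose that {\rm(H)} holds. There is a finite constant $\kappa$, depending
only on $b$ and $d$, such that, for all $n\geq1$ and all closed convex
$C\subset\cM(Y)$,
$$\sup_{x\in X}P_x(\Lambda_n\in C)\leq
\kappa\,\min\big(\Theta_n,n^{d-1}\big)\,
\exp\Big(-n\inf_{\mu\in C}J(\mu)\Big)\,.$$
If moreover $m$ has no atoms, the prefactor is optimal:
$$\forall n\geq1\qquad \kappa^{-1}\Theta_n\leq K_n\leq\kappa\,\Theta_n\,.$$
\end{theorem*}

\noindent
From now on, $\lesssim$ means an inequality up to a factor depending only on
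$b$ and $d$.

Hypothesis (H) holds when $X=Y$ is compact and $\pi$ has a continuous
density, positive on the diagonal, with respect to a finite measure of full
support: the cells of a fine finite net can serve as blocks. It also holds
when $Y$ is a ball of a Euclidean space and the chain is a random walk whose
step density is bounded, compactly supported and bounded below near the
origin. Indeed, from any point within one jump of $Y$, the walk enters $Y$ in
a bounded number of steps with probability bounded below. The mean time spent
at such points before entering $Y$ is therefore bounded, and so is $p$.
Time $0$ has to be left out in these examples, because $J$ is infinite on the
closed convex set $\{\mu:\mu(\{x\})\geq1/n\}$.

The exponent $d-1$ is attained by the chain on $d$ disjoint intervals of
equal length which jumps uniformly into the union of the current interval and
the next one, if any. To see this, take one point in each interval and send
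the ratios $\eta_{l+1}/\eta_l$ to $0$. At the other extreme, we can tell
exactly when the supremum costs only a constant. Let
$$\omega_n=\esssup_{(x,y)\in Y^2}\ \min\Big(n\,p(x,y),
\sqrt{p(x,y)/p(y,x)}\Big)\,,$$
where the minimum is $0$ if $p(x,y)=0$.

\begin{corollary*}
Suppose that {\rm(H)} holds and that $m$ has no atoms. Then
$\omega_n\lesssim K_n\lesssim\omega_n^{N-1}$. In particular, $(K_n)$ is
bounded if and only if there is a finite $R$ such that
$p(x,y)\leq R\,p(y,x)$ for almost all $(x,y)\in Y^2$.
\end{corollary*}

\noindent
Let us deduce this from the theorem. For $k=2$ there are four maps $s$, and
we find
$$\inf_\eta\Delta_n(x,\eta)\lesssim
\frac1n+\sqrt{p(x_1,x_2)\,p(x_2,x_1)}\,,$$
whence $\Theta_n\gtrsim\omega_n$. Conversely, let $x\in Y^k$ with $p[x]>0$.
Cut $\{1,\dots,k\}$ into segments at those steps $(l,l+1)$ where the minimum
defining $\omega_n$ equals $np(x_l,x_{l+1})$. Let $s_+$ send each index to
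its successor in its segment, the last one being fixed, and define $s_-$ in
the same way with predecessors. Both maps have one cycle per segment, and
their factors in $\eta$ are inverse to each other. Bounding $\Delta_n$ below
by the geometric mean of their two terms, we get
$$\theta_n(x)\leq\prod_{l<k}\min\Big(np(x_l,x_{l+1}),
\sqrt{p(x_l,x_{l+1})/p(x_{l+1},x_l)}\Big)\,.$$
Pairs in the same block show that $\omega_n\geq1$, so
$\Theta_n\leq\omega_n^{N-1}$. The last assertion follows by letting
$n\to\infty$ in $\omega_n$.

For instance, take a random walk on a torus $X=Y$, with a step density $f$
which is bounded, and bounded below near $0$. The prefactor is bounded
exactly when $f(v)\leq Rf(-v)$ almost everywhere for some $R$, whatever the
drift.

\head{Intermediate prefactors.}
Let $\varphi$ be a continuous nondecreasing function on $[1,\infty)$ such
that $\varphi(1)=1$ and $\varphi(r)/r$ decreases strictly to $0$. Examples
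are $1+\ln r$ and $r^a$ with $0<a<1$. We construct a chain with a continuous
density on a compact space for which $K_n$ is of order $\varphi(n)$.
Define $g$ on $[0,1]$ by $g(0)=0$ and $g(t)=t/\varphi(r)^2$ for
$t=\varphi(r)/r$. Then
\begin{equation}\label{phi}
\sup_{0<t\leq1}\min\Big(nt,\sqrt{t/g(t)}\Big)=\varphi(n)\,.
\end{equation}
On $X=Y=[0,1]\cup[2,3]$, let $p=1$ on the two diagonal squares, and let
$p(t,y)=t$, $p(y,t)=g(t)$ for $t\in[0,1]$, $y\in[2,3]$. We take for $m$ half
the Lebesgue measure and we normalise the rows. This multiplies $p$ by
factors in $[1,2]$, which we may ignore when estimating $\Theta_n$. The
corollary and \eqref{phi} give $K_n\gtrsim\varphi(n)$.

For the converse, let $p[x]>0$. If $x_1,x_k$ are in the same interval, the
cyclic permutation gives $\theta_n(x)\leq1$. If $x_1\leq1$ and $x_k\geq2$,
let $j+1$ be the first index with $x_{j+1}\geq2$, and let $t=x_j$. The
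permutation $(1\dots j)(j+1\dots k)$ gives $\theta_n(x)\leq nt$. Next, regard
the string $j+1,\dots,k$ as a single index, entered at $j+1$, run through in
order, and left from $k$. The corresponding maps $s_+,s_-$, with no cut, give
$\theta_n(x)\leq\sqrt{t/g(t)}$. If $x_1\geq2$ and $x_k\leq1$, let $j$ be the
last index with $x_j\geq2$, let $t=x_{j+1}$, and regard $1,\dots,j$ as a
single index. The maps $s_+,s_-$ give $\theta_n(x)\leq\sqrt{g(t)/t}\leq1$.
Hence $K_n\lesssim\varphi(n)$.

\head{Comparison with Cerf's inequality.}
Cerf supposes that $\pi$ is Feller and that $Y$ is compact. He proves that
\begin{equation}\label{cerf}
\inf_{x\in\widetilde Y}P_x(L_n^Y\in C)\leq
\exp\Big(-n\inf_{\mu\in C}I(\mu)\Big)\,.
\end{equation}
Here $\widetilde Y\supset Y$ satisfies $\pi(y,\widetilde Y)=1$ for $y\in Y$,
and $I(\mu)$ is the supremum of $\int\ln(u/\pi u)\,d\mu$ over the continuous
functions $u$ on $X$, bounded away from $0$ and $\infty$, and superharmonic
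outside $Y$. For such a function, optional stopping gives $\Pi u\leq\pi u$.
Hence $J\geq I$, and our upper bound also holds with $I$. Under (H), it
implies \eqref{cerf}. Indeed, if $\phi$ is the left side of \eqref{cerf},
convexity and the strong Markov property give
$P_y(\Lambda_{jn}\in C)\geq\phi^j$ for $y\in Y$, and the polynomial prefactor
disappears when we take $j$-th roots and let $j\to\infty$.

Cerf does not need (H). For the supremum, however, the condition on the
diagonal cannot be dropped.

\begin{proposition*}
Suppose that, on $Y\times Y$, the kernel $\Pi$ has a bounded continuous
density $p$ with respect to a finite measure $m$ of full support. Suppose
that $p(y,y)=0$ at a point $y$ lying on a cycle, that is, on a sequence
$y=v_0,v_1,\dots,v_k=y$ with $k\geq1$ and all $p(v_l,v_{l+1})>0$. Then
$K_n=\infty$ for infinitely many $n$.
\end{proposition*}

\noindent
Take a shortest such cycle. Then $k\geq2$, the points $v_0,\dots,v_{k-1}$ are
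distinct, and $p(v_0,v_l)=0$ for $l\neq1$. Let $n=jk+1$, $n_0=j+1$ and
$n_l=j$ for $1\leq l<k$. Let $V_l$ be the closed ball of $Y$ of radius
$\delta$ around $v_l$, and let $C$ be the set of the measures with
$\mu(V_l)\geq n_l/n$ for all $l<k$. There is $a>0$ such that, for small
$\delta$,
$$P_{v_{k-1}}(\Lambda_n\in C)\geq a^n\prod_{l<k}m(V_l)^{n_l}\,.$$
We bound $J$ below on $C$ with the function $u$ equal to $\eta_l/m(V_l)$ on
$V_l$ and to $\delta$ elsewhere. Letting $\delta\to0$, we obtain
$$K_n\geq a^n\prod_{l<k}
\Big(\frac{\eta_l}{\sum_{i<k}p(v_l,v_i)\eta_i}\Big)^{n_l}\,.$$
Take $\eta_1=t<1$ and the other $\eta_l$ equal to $1$. The product is at
least a constant times $t^{-(j+1)}t^{j}$, which diverges as $t\to0$. This
proves the proposition.

Thus, for a continuous density on a compact space $X=Y$, with $m$ of full
support and every point on a cycle, (H) is necessary and sufficient, up to
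rescaling $m$, for all the $K_n$ to be finite. The rest of the paper is the
proof of the theorem.

\head{Paths and forests.}
We recall two facts on finite matrices. Let $M$ be a non--negative matrix
indexed by a finite set $H$, with row sums less than $1$. The weight
$M[\gamma]$ of a path $\gamma$ is the product of the entries along its steps.
For $S\subset H$ and $i\notin S$, let $G_S(i)$ be the total weight of the
paths from $i$ to $i$ which avoid $S$, the trivial path included. We set
$$D(S)=\frac{\det(\Id-M)}{\det(\Id-M)_{H\setminus S}}\,,$$
where the subscript denotes a principal submatrix. We write $D(\gamma)$ when
$S$ is the set of the vertices of $\gamma$.

\begin{lemma*}[see \cite{LL}, chapter 9]
For any enumeration $i_1,\dots,i_r$ of $S$, and for any $i,j\in H$,
\begin{equation}\label{loop}
\frac1{D(S)}=\prod_{l=1}^rG_{\{i_1,\dots,i_{l-1}\}}(i_l)\,,\qquad
(\Id-M)^{-1}(i,j)=\sum_\gamma\frac{M[\gamma]}{D(\gamma)}\,,
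\end{equation}
where $\gamma$ runs over the self--avoiding paths from $i$ to $j$.
\end{lemma*}

\noindent
Indeed, Cramer's rule gives $G_S(i)=D(S)/D(S\cup\{i\})$. The second formula
follows by cutting a path at its last visit to its starting point, and
iterating.

A forest on a finite set consists of a set of roots and of a map $t$, without
cycles, from the other vertices into the set. The matrix--forest theorem
\cite{CH} states that, if a matrix $L$ has off--diagonal entries $-q(i,j)$
and row sums $e_i$, then
\begin{equation}\label{forest}
\det L=\sum_{\text{forests}}\ \prod_{i\text{ root}}e_i
\prod_{i\text{ not a root}}q(i,t(i))\,.
\end{equation}

\head{Reduction to a tilted chain.}
Given a finite measure $\sigma$ on $Y$, we let kernels act and compose by
integration against $\sigma$, and we write $\la\cdot,\cdot\ra$ for the scalar
product of $L^2(\sigma)$. We set
$$Z_n(\sigma)=\la1,p^{n-1}1\ra=\int_{Y^n}p[x]\,d\sigma^{\otimes n}(x)\,.$$
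Let $C$ be closed and convex, with $P_x(\Lambda_n\in C)>0$. By the
Hahn--Banach theorem, the barycentre
$\mu=E_x(\Lambda_n\,|\,\Lambda_n\in C)$ belongs to $C$. For $u\in\cU$, let
$\sigma_u=(u/\Pi u)\,m$. Jensen's inequality gives
$$P_x(\Lambda_n\in C)\exp\Big(n\int\ln\frac u{\Pi u}\,d\mu\Big)
\leq E_x\Big(\prod_{k=1}^n\frac u{\Pi u}(\xi_k)\Big)
\leq b\,Z_n(\sigma_u)\,.$$
Hence $K_n\leq b\sup_uZ_n(\sigma_u)$. We fix $u\in\cU$, we write
$\sigma=\sigma_u$ and $Z_n=Z_n(\sigma)$, and we have to prove that
\begin{equation}\label{goal}
Z_n\lesssim\min(\Theta_n,n^{d-1})\,.
\end{equation}
Let $h=\Pi u$, let $1_i$ be the indicator function of $Y_i$, and let
$u_i=\int_{Y_i}u\,dm$. We have
$$ph=h\,,\qquad\la1_i,h\ra=u_i\,,\qquad h\geq u_i1_i\,,\qquad
\sigma(Y_i)\leq1\,.$$
The case $k=1$ shows that $\Theta_n\geq1/b$. Since $Z_1\leq d$, we may
suppose that $n\geq2$.

\head{Uniform regeneration.}
We set
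$$\alpha=\frac1{2bd}\,,\qquad H=\{\,i:\sigma(Y_i)\geq\alpha\,\}\,,\qquad
p_*(x,y)=p(x,y)-\sum_{i\in H}1_i(x)1_i(y)\geq0\,.$$
The kernel $Q(x,dy)=p(x,y)h(y)\sigma(dy)/h(x)$ is Markovian on $Y$. Let $Q_*$
be the sub--Markovian kernel obtained with $p_*$ instead of $p$. We claim
that
\begin{equation}\label{death}
Q_*^{2d}1\leq1-(\alpha/2)^d\,.
\end{equation}
Let $x\in Y_i$. Set $\beta(x)=u_i/h(x)$, let $\nu_i$ be the probability
measure $1_iu\,m/u_i$, and let $U_i$ be the union of the blocks $Y_j$ with
$u_j>u_i$. Since $Q(x,Y_j)\leq bu_j/h(x)$, we have
$$Q_*(x,U_i)\geq1-bd\,\beta(x)\,.$$
Moreover $Q(x,\cdot)\geq\beta(x)\nu_i$ and
$\int\beta\,d\nu_i=\sigma(Y_i)$. There are three cases for the chain $Q_*$
started at $x$.
\begin{itemize}
\item If $\beta(x)\leq\alpha$, it jumps to $U_i$ with probability at least
$1/2$.
\item If $\beta(x)>\alpha$ and $i\in H$, it dies at the first step with
probability $\beta(x)>\alpha$.
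\item If $\beta(x)>\alpha$ and $i\notin H$, then
$Q_*(x,\cdot)\geq\alpha\nu_i$, so
$Q_*^2(x,U_i)\geq\alpha(1-bd\,\sigma(Y_i))\geq\alpha/2$.
\end{itemize}
So, with probability at least $\alpha/2$, within two steps the chain dies or
reaches a block with a larger $u_j$. The latter can happen at most $d-1$
times in a row, and \eqref{death} follows. In particular $H$ is not empty.

Consequently $p_*^kh\lesssim e^{-ck}h$ for some $c=c(b,d)>0$, and, for every
block,
\begin{equation}\label{diag}
\la1_i,p_*^k1_i\ra\leq\la1_i,p_*^kh\ra/u_i\lesssim e^{-ck}\,.
\end{equation}
Any finite sequence in $Y$ splits into at most $d$ consecutive pieces, each
of which begins and ends in the same block: cut after the last visit to the
block of the first point, and iterate. We bound each piece by \eqref{diag}
and each step between two pieces by $b$. This gives
$\la1,p_*^{k-1}1\ra\lesssim k^de^{-ck}$. Hence, for some $c_1\geq1$ and
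$c_2>0$ depending only on $b,d$,
\begin{equation}\label{decay}
\forall k\geq1\qquad\la1,p_*^{k-1}1\ra\leq c_1e^{-c_2k}\,.
\end{equation}
Since $p_*\leq b$, it follows that $\sum_{k\geq1}p_*^k(y,y')\lesssim1$ for
all $y,y'\in Y$. For $i,j\in H$, we define
$$F(i,j)=\sum_{k\geq0}\la1_i,p_*^k1_j\ra\,,\qquad
B(i,j)=F(i,j)\,\frac{u_j}{u_i}\,.$$
We use the decomposition into pieces again. A piece with at least two points
has its ends $y,y'$ in one block. After summation over its length and its
interior points, it contributes at most a constant, hence at most a constant
times $p(y,y')$. At most $2d$ points remain, so
\begin{equation}\label{short}
F(i,j)\lesssim\sum_{k<2d}\la1_i,p^k1_j\ra\lesssim1\,.
\end{equation}
The matrix $B$ is stochastic. Indeed $\sum_{j\in H}u_j1_j=h-p_*h$, and
therefore
$$\sum_{j\in H}F(i,j)u_j=\sum_{k\geq0}\la1_i,p_*^kh-p_*^{k+1}h\ra=u_i\,.$$

\head{The polynomial bound.}
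In $Z_n$, we expand each factor $p$ as $p_*+\sum_{i\in H}1_i\otimes1_i$, and
we call the terms $1_i\otimes1_i$ regenerations. Let $Z_{n,j}$ be the sum of
the terms with $j$ regenerations. By \eqref{decay},
$$Z_{n,j}\leq\binom{n-1}jc_1^{j+1}e^{-c_2n}\,,$$
so $\sum_{j\leq\delta n}Z_{n,j}\lesssim1$ for a small enough
$\delta=\delta(b,d)>0$. Marking one regeneration, we get
$$\sum_jjZ_{n,j}=\sum_{i\in H}\sum_{k=1}^{n-1}
\la1,p^{k-1}1_i\ra\la1_i,p^{n-k-1}1\ra\leq d\sum_{k\leq2n}Z_k\,.$$
For the inequality, we choose, for each $i$, an index $l<n$ which maximises
$\la1_i,p^{l-1}1\ra$, and we use
$\la1,p^{k-1}1_i\ra\la1_i,p^{l-1}1\ra\leq Z_{k+l}$. With $z=1-1/n$, we obtain
$$Z_n\lesssim1+\frac1n\sum_{k\geq1}z^kZ_k\,.$$
We expand this series in the same way. By \eqref{decay}, the terms without
regeneration have a bounded sum, and so do the stretches before the first
regeneration and after the last one. The stretches between two consecutive
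regenerations of types $i,j$ have total weight at most $zF(i,j)$. Thus the
series is $\lesssim1+\sum_{i,j}(\Id-zF)^{-1}(i,j)$. We apply \eqref{loop} to
$M=zB$, which is conjugate to $zF$ by a diagonal matrix:
\begin{equation}\label{main}
Z_n\lesssim1+\max_\gamma\frac{F[\gamma]}{n\,D(\gamma)}\,,
\end{equation}
where $\gamma$ runs over the self--avoiding paths of $H$. Each factor
$G_S(i)$ is at most $n$, so $1/D(\gamma)\leq n^d$. By \eqref{short}, we
conclude that $Z_n\lesssim n^{d-1}$.

\head{Reduction to finitely many points.}
We fix a self--avoiding path $\gamma=(i_1,\dots,i_r)$ with $F[\gamma]>0$, and
we bound its term in \eqref{main} by a constant times $\Theta_n$. We first
bound $D(\gamma)$ below. For $i,j\in H$, let
$$\tau(i,j)=\frac{u_j}{u_i}\sum_{k<N}\la1_i,p^k1_j\ra\,.$$
Expanding $p^k$ according to the regenerations, we see that
$\tau\leq B+\dots+B^N$. Suppose that $j\in S$ and $i\notin S$, and run the
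killed chain $M$ from $i$. The product $G_S(i)M^l(i,j)$ is the mean number of
visits to $i$, before the entrance into $S$, which are followed $l$ steps
later by a visit to $j$. There are at most $l$ such visits. Since $z\geq1/2$,
we get $G_S(i)\tau(i,j)\lesssim1$. Given a forest $t$ on the vertices of
$\gamma$, we enumerate them so that $t(i)$ always comes before $i$. We apply
the first formula of \eqref{loop}, with the bound $G_S(i)\leq n$ at the
roots. Summing over the forests, we obtain
\begin{equation}\label{wilson}
\sum_{\text{forests on }\gamma}n^{-\#\text{roots}}
\prod_{i\text{ not a root}}\tau(i,t(i))\lesssim D(\gamma)\,.
\end{equation}

Next we choose the points. By \eqref{short}, for each $l<r$ there is
$k_l\leq2d$ such that
\begin{equation}\label{run}
F(i_l,i_{l+1})\lesssim\int_{Y^{k_l}}
1_{i_l}(y_1)\,p[y]\,1_{i_{l+1}}(y_{k_l})\,d\sigma^{\otimes k_l}(y)\,.
\end{equation}
Let $k=r+k_1+\dots+k_{r-1}\leq N$. We divide $1,\dots,k$, in this order, into
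an index $a_1$, a run of $k_1$ indices, an index $a_2$, a run of $k_2$
indices, and so on up to $a_r=k$. Let $f$ be the function on $Y^k$ which is
the product of the factors $1_{i_l}(x_{a_l})$ and of the integrands of
\eqref{run}, evaluated on the successive runs. Where $f>0$, the neighbours of
$x_{a_l}$ in the sequence lie in $Y_{i_l}$. Since $p\geq1$ within a block and
$\sigma(Y_{i_l})\geq\alpha$, we have
$$f(x)\leq p[x]\,,\qquad F[\gamma]\lesssim\int f\,d\sigma^{\otimes k}\,.$$
We draw $x$ at random, with a law proportional to $f\sigma^{\otimes k}$. Let
$1/w_v$ be the conditional density of $x_v$ given $x_1,\dots,x_{v-1}$, with
respect to $\sigma$, evaluated at the point drawn. Almost surely,
$f(x)\prod_vw_v=\int f\,d\sigma^{\otimes k}$. Moreover $x_{a_l}$ is
independent of the other coordinates. Therefore
\begin{equation}\label{num}
F[\gamma]\lesssim p[x]\prod_{v=1}^kw_v\,,\qquad
w_{a_l}=\sigma(Y_{i_l})\geq\alpha\,.
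\end{equation}
For any set $T$ of indices and any function $\psi\geq0$ of
$x_T=(x_v)_{v\in T}$, we have
$$E\Big(\psi(x_T)\prod_{v\in T}w_v\Big)\leq\int\psi\,d\sigma^{\otimes T}\,.$$
Indeed, the weights cancel the conditional densities with index in $T$. The
other conditional densities integrate to at most $1$ when we fix $x_T$ and
integrate the remaining variables from the last to the first. We apply
Markov's inequality to a bounded number of such variables. With positive
probability, we have $w_v\lesssim1$ for all $v$ and, for all $l\neq l'$ and
all the sequences of distinct indices $v_1=a_l,v_2,\dots,v_j=a_{l'}$,
\begin{equation}\label{sample}
w_{v_1}\cdots w_{v_j}\;p[(x_{v_1},\dots,x_{v_j})]
\lesssim\la1_{i_l},p^{j-1}1_{i_{l'}}\ra\,.
\end{equation}
We fix such an outcome satisfying \eqref{num}. The law of $x$ is absolutely
continuous with respect to $m^{\otimes k}$, so we may also require that
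$\theta_n(x)\leq\Theta_n$.

It remains to choose $\eta$. Let $A=\{a_1,\dots,a_r\}$ and let $O$ be the set
of the other indices. We set $W(v,v')=c_3w_v\,p(x_v,x_{v'})$, where
$c_3=c_3(b,d)>0$ is so small that the row sums of $W$ are at most $1/2$. We
define
$$\eta_{a_l}=u_{i_l}\,,\qquad
\eta_O=(\Id-W_{OO})^{-1}W_{OA}\,\eta_A\,,\qquad
q(v,v')=W(v,v')\,\frac{\eta_{v'}}{\eta_v}\,.$$
The vector $\eta$ is positive, because $W(v,v+1)>0$ and $k\in A$. The rows of
$q$ indexed by $O$ sum to $1$. The Green function
$\Gamma=(\Id-q_{OO})^{-1}$ has the same diagonal as $(\Id-W_{OO})^{-1}$, so
$\Gamma(v,v')\leq\Gamma(v',v')\leq2$. Let
$$\widehat q=q_{AA}+q_{AO}\,\Gamma\,q_{OA}\,.$$
The entry $\widehat q(a,a')$ is $\eta_{a'}/\eta_a$ times the total
$W$--weight of the nontrivial paths from $a$ to $a'$ with interior in $O$.
In particular $\widehat q(a,a)\leq1$. For $a\neq a'$, erasing the loops costs
a factor at most $2^k$. Using \eqref{sample} and $w_{a_{l'}}\geq\alpha$, we
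get
\begin{equation}\label{trace}
\forall l\neq l'\qquad
\widehat q(a_l,a_{l'})\lesssim\tau(i_l,i_{l'})\leq N\,.
\end{equation}
Since $\Gamma q_{OA}1=1$, the matrices $q$ and $\widehat q$ have the same row
sums on $A$. Hence all the entries of $q$ are $\lesssim1$.

Let $L$ be the matrix with off--diagonal entries $-q(v,v')$ and row sums
$1/n$. We have $L_{OO}=(1+1/n)\Id-q_{OO}$, so $0<\det L_{OO}\lesssim1$ and
$0\leq L_{OO}^{-1}\leq\Gamma$. The Schur complement
$L_{AA}-q_{AO}L_{OO}^{-1}q_{OA}$ has its off--diagonal entries between
$-\widehat q$ and $0$, and its row sums are
$$\frac1n\big(1+q_{AO}L_{OO}^{-1}1\big)\lesssim\frac1n\,.$$
We apply \eqref{forest} to this complement. By \eqref{trace} and
\eqref{wilson}, we obtain $\det L\lesssim D(\gamma)$.

On the other hand, any map $s$ becomes a forest if one vertex of each cycle
is declared a root. Since $q\lesssim1$, formula \eqref{forest} applied to $L$
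gives
$$\det L\gtrsim\sum_sn^{-\cyc(s)}\prod_vq(v,s(v))
=\frac{c_3^k}n\,\Delta_n(x,\eta)\prod_vw_v\,.$$
These two bounds on $\det L$, together with \eqref{num}, yield
$$\frac{F[\gamma]}{n\,D(\gamma)}\lesssim\frac{p[x]}{\Delta_n(x,\eta)}
\leq\Theta_n\,.$$
By \eqref{main}, this proves \eqref{goal} and the upper bound of the theorem.

\head{From weights to convex sets.}
We now suppose that $m$ has no atoms, and we turn to the lower bound. Let
$(\cP_\ell)$ be an increasing sequence of finite partitions of $Y$ which
refine the blocks and generate the Borel $\sigma$--field. Let $\sigma=w\,m$,
where $w$ is any bounded non--negative Borel function, and let $\rho(\sigma)$
be the spectral radius of $p$ on $L^2(\sigma)$. We claim that
\begin{equation}\label{hard}
Z_n(\sigma)\leq d\,K_n\,\rho(\sigma)^n\,.
\end{equation}
Suppose first that $w=1_V$, with $V$ closed in $Y$, and let
$\lambda>\rho(\sigma)$. Let $u$ be equal to
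$\sum_{j\geq0}\lambda^{-j}p^j1$ on $V$ and to $\lambda$ on $Y\setminus V$.
Since $p$ is bounded, $u$ belongs to $\cU$. On $V$ we have
$\Pi u\leq\lambda(u-1)+\lambda=\lambda u$. Thus $J\geq-\ln\lambda$ on the
closed convex set $\{\mu:\mu(V)=1\}$, and
$$\forall y\in Y\qquad P_y(\xi_1,\dots,\xi_n\in V)\leq K_n\lambda^n\,.$$
If we pick one point $y_i$ in each block, then
$m\leq\sum_i\Pi(y_i,\cdot)$, and \eqref{hard} follows.

In general, we may suppose by homogeneity that $w\leq1$. In each cell of
$\cP_\ell$, we choose a subset whose $m$--measure is the $\sigma$--measure of
the cell. We approximate the union of these subsets from inside by a closed
set, up to measure $1/\ell$, and we call $\sigma_\ell$ the restriction of $m$
to this closed set. For any $j$ and any bounded Borel function $\psi$ on
$Y^j$, we have
$$\int\psi\,d\sigma_\ell^{\otimes j}\longrightarrow
\int\psi\,d\sigma^{\otimes j}\,.$$
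This is clear for the indicator functions of products of cells, and their
span is dense in $L^1(m^{\otimes j})$. Both $Z_n$ and the squared
Hilbert--Schmidt norm of $p^j$ are integrals of this form. Hence
$Z_n(\sigma_\ell)\to Z_n(\sigma)$, and
$\limsup_\ell\rho(\sigma_\ell)\leq\|p^j\|_{\rm HS}^{1/j}$ for every $j$, the
norm being computed in $L^2(\sigma)$. The last quantity tends to
$\rho(\sigma)$ as $j\to\infty$. This proves \eqref{hard}.

\head{The lower bound.}
Let $k\leq N$ and $x\in Y^k$. Let $V_l$ be the cell of $\cP_\ell$ containing
$x_l$, and let now $\nu_l$ be $m$ conditioned on $V_l$. For almost every $x$,
these cells have positive measure, they are distinct for large $\ell$, and,
by the martingale convergence theorem applied to $p$ and $p^2$,
\begin{equation}\label{leb}
\forall l\neq j\qquad\lim_{\ell\to\infty}
\int\big|p-p(x_l,x_j)\big|^2\,d\nu_l\otimes d\nu_j=0\,.
\end{equation}
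We fix such an $x$ and a vector $\eta$. We set $p_{lj}=p(x_l,x_j)$ for
$l\neq j$, $p_{ll}=1$, and
$$h_l=\sum_jp_{lj}\eta_j\,,\qquad q(l,j)=\frac{p_{lj}\eta_j}{h_l}\,.$$
Let $\widetilde p$ be equal to $p_{lj}$ on $V_l\times V_j$ for $l\neq j$, and
to $p$ on each $V_l\times V_l$. On the union of the cells, we define
$$\widetilde h(y)=\sum_j\eta_j\int\widetilde p(y,y')\,\nu_j(dy')\,,\qquad
\sigma=\frac1{\widetilde h}\sum_l\eta_l\nu_l\,,\qquad
\widetilde Z_n=\la1,\widetilde p^{\,n-1}1\ra\,.$$
We have $\widetilde p\,\widetilde h=\widetilde h$. On $V_l$, we have
$h_l\leq\widetilde h\leq bh_l$ and $\sigma\leq\nu_l$. So the kernels
$\widetilde p^{\,j}$ are bounded by $b\sup\widetilde h/\inf\widetilde h$, and
the operator norms $\|\widetilde p^{\,j}\|$ on $L^2(\sigma)$ are bounded by a
number $a$ independent of $j\geq0$ and $\ell$. By \eqref{leb}, the norm
$\varepsilon=\|p-\widetilde p\|$ tends to $0$ as $\ell\to\infty$. Expanding
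the power, we get $\|p^j\|\leq a(1+a\varepsilon)^j$, so
$\rho(\sigma)\leq1+a\varepsilon$. Moreover
$Z_n(\sigma)-\widetilde Z_n\to0$. Inequality \eqref{hard} gives
\begin{equation}\label{transfer}
d\,K_n\geq\liminf_{\ell\to\infty}\widetilde Z_n\,.
\end{equation}

Let $(\zeta_t)_{t\geq0}$ be the Markov chain with initial law $\nu_1$ and
kernel $\widetilde p(y,y')\widetilde h(y')\sigma(dy')/\widetilde h(y)$. Then
\begin{equation}\label{hit}
\widetilde Z_n\geq\la1_{V_1},\widetilde p^{\,n-1}1_{V_k}\ra
\geq\frac{\eta_1}{b\,h_k}\,P(\zeta_{n-1}\in V_k)\,.
\end{equation}
For $k=1$ this gives $K_n\gtrsim1$. The identity map shows that
$\Theta_n\leq(bn)^{N-1}$, so the case $n\leq N$ is settled. We suppose that
$n>N$.

A step of $\zeta$ from $y\in V_l$ can be realised as follows. With
probability $h_l/\widetilde h(y)\geq1/b$, we draw a type $j$ according to
$q(l,\cdot)$, and then a point according to $\nu_j$. We call this a renewal
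of type $j$. Otherwise the chain moves inside $V_l$. Time $0$ counts as a
renewal of type $1$. The time $T_l$ from a renewal of type $l$ to the next
renewal is independent of the next type, and
$$P(T_l=1)\geq1/b\,,\qquad E(T_l)\leq b\,.$$
For $0<z<1$, we set
$$f_l(z)=E(z^{T_l})\,,\qquad M_z(l,j)=f_l(z)\,q(l,j)\,,\qquad
R(z)=\frac1{\det(\Id-M_z)}=\sum_{j\geq0}R_jz^j\,.$$
The generating function of the renewals of type $k$ is
$(\Id-M_z)^{-1}(1,k)$. For the matrix $M_z$, all the terms in \eqref{loop}
are power series with non--negative coefficients. We keep only the path
$(1,\dots,k)$, and along it only the first term of each $f_l$. By
\eqref{hit},
\begin{equation}\label{coef}
\widetilde Z_n\gtrsim R_{n-k}\;p[x]\prod_l\frac{\eta_l}{h_l}\,.
\end{equation}
Expanding the determinant linearly in each row, we find
$$\frac1{R(z)}=\sum_s\prod_lq(l,s(l))
\prod_{c\text{ cycle of }s}\Big(1-\prod_{l\in c}f_l(z)\Big)\,.$$
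At $z=e^{-y}$, the factor of each cycle is a concave function of $y\geq0$,
which vanishes at $0$ and has slope at most $kb$. Therefore
\begin{gather}
R(e^{-y})\leq t^kR(e^{-ty})\qquad(y>0,\ t\geq1)\,,\label{double}\\
\frac1{R(e^{-1/n})}\lesssim\frac1n\,\Delta_n(x,\eta)
\prod_l\frac{\eta_l}{h_l}\,.\label{value}
\end{gather}

To pass from $R$ to one of its coefficients, we show that
\begin{equation}\label{mono}
\forall i\leq j\qquad R_i\lesssim R_j\,.
\end{equation}
Let $\varpi$ be a stationary law of the stochastic matrix $q$. The value of
$\eta$ cannot increase strictly during $k$ consecutive steps, so in the
stationary chain a step fails to increase it with probability at least $1/k$.
Since $q(l,j)\leq b\,q(l,l)$ whenever $\eta_j\leq\eta_l$, there is an index
$o$ with $\varpi(o)q(o,o)\geq1/(bk^3)$. Let $T$ be the time between two
renewals of type $o$. We have $P(T=1)\geq q(o,o)/b\gtrsim1$ and, by Kac's
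formula, $E(T)\leq b/\varpi(o)\lesssim1$. The associated renewal sequence
$(g_j)$ satisfies $g_j\geq P(T\leq j)\min_{i<j}g_i$. Hence
$$\inf_jg_j\geq\prod_{j\geq1}P(T\leq j)
\geq\exp\Big(-\frac{E(T)}{P(T=1)}\Big)\gtrsim1\,,$$
a bound of the kind proved by Bloomfield \cite{BL}. By the first formula of
\eqref{loop}, with $o$ enumerated first, $R(z)$ is the product of
$\sum_jg_jz^j$ and of a series $\sum_jR'_jz^j$ with non--negative
coefficients. Thus $R_j$ is comparable to $R'_0+\dots+R'_j$, and \eqref{mono}
follows.

Finally, let $j=n-k$ and $y=2(k+1)(\ln2)/j$. By \eqref{double},
$$\sum_{i>j}R_ie^{-yi}\leq e^{-yj/2}R(e^{-y/2})\leq\frac12R(e^{-y})\,.$$
Since $1\leq ny\lesssim1$, we deduce from \eqref{double} and \eqref{mono}
that
$$R(e^{-1/n})\lesssim R(e^{-y})\leq2\sum_{i\leq j}R_i\lesssim n\,R_{n-k}\,.$$
Together with \eqref{coef} and \eqref{value}, this gives
$\widetilde Z_n\gtrsim p[x]/\Delta_n(x,\eta)$, uniformly for large $\ell$. By
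\eqref{transfer}, the same lower bound holds for $K_n$. It is valid for every
$k\leq N$, almost every $x\in Y^k$ and every $\eta$. Hence
$K_n\gtrsim\Theta_n$, and the theorem is proved.

\end{document}
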